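\documentclass[12pt]{article}

\usepackage{mathtools}
\usepackage{bm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bra}[1]{\langle {#1} |}
\newcommand{\ket}[1]{| {#1} \rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\bth}{\bm{\theta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\allowdisplaybreaks

\begin{document}

\title{Estimation of Quantum Channels against Sequential Tests at Linear Cost}
\author{Claude}
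\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
An estimate of a quantum channel is most useful when it can stand in for the channel in a long coherent experiment. We study estimates obtained from $n$ channel uses and judged by their worst-case fidelity over all sequential tests with $k$ uses. Let the channel have input dimension $d_A$, output dimension $d_B$, and Kraus rank at most $r$, and set $D=rd_Ad_B$. We construct one parallel strategy whose expected infidelity is at most $120\,[1-(n/(n+D))^k]$, for every such channel and every $k$. Thus $O(kD/\varepsilon)$ uses suffice for infidelity $\varepsilon$, whereas diamond-norm tomography of general channels gives a number quadratic in $k$. We also prove a converse for all sequential estimation strategies. Together, our bounds show that the minimax expected infidelity is $(1+o(1))[1-(n/(n+D))^k]$, uniformly in $n$ and $k$, as $d_A/(rd_B)$ and $r/(d_Ad_B)$ tend to zero. Our strategy is universal for metrology: if sequential strategies can estimate a bounded function of the parameters of such channels with Heisenberg scaling in the worst case, then so can this fixed strategy, using a factor $O(D)$ more channel uses.
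\end{abstract}

\tableofcontents

\section{Introduction}

How quickly one can learn about a quantum channel depends strongly on the channel. For some parameters, the mean-squared error after $n$ uses cannot fall faster than $1/n$. For others, entanglement or coherent control gives the Heisenberg scaling $1/n^2$. A single multiparameter family can contain directions of both kinds, and which directions are of which kind can depend on the unknown parameters themselves.

Katariya and Wilde \cite{KW21} proved a chain rule for the right logarithmic derivative (RLD) Fisher information of channels. From it they obtained a single-letter multiparameter bound for all sequential strategies, which excludes Heisenberg scaling whenever it is finite. Tighter bounds were found later \cite{AD22}, and the cases in which the single-parameter RLD bound is attained have been characterized \cite{Hay26}. For one parameter, the asymptotically optimal Fisher information is known, along with a criterion for Heisenberg scaling \cite{ZJ21,KGAD23}. These results are local, and the strategies that attain them are designed around a given channel and its derivative.

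In this paper, we ask whether a single experiment, chosen in advance, can recover everything that sequential strategies are able to detect. We require an estimate $\hN$ of the unknown channel $\cN$ such that no sequential test with $k$ uses can tell the two apart, even if the test is designed with knowledge of both. Such an estimate has to be accurate to order $1/k$ in every direction that admits Heisenberg scaling. Making it this accurate in all directions costs a number of uses quadratic in $k$.

We show that a number linear in $k$ is enough, and we find the leading constant over a wide range of dimensions. Let $d_A$ and $d_B$ be the input and output dimensions, let $r$ be a known upper bound on the Kraus rank, and set
\begin{equation}\label{eq:D}
D\coloneqq rd_Ad_B,\qquad \alpha\coloneqq\frac{d_A}{rd_B},\qquad \beta\coloneqq\frac{r}{d_Ad_B}.
\end{equation}
Let $\varepsilon_r(n,k)$ be the minimax expected infidelity against $k$-use tests, where the estimate may come from any sequential strategy with $n$ uses. Our main result (Theorem~\ref{thm:main}) implies that, for all $n,k\geq1$ and $\alpha\leq1/16$,
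\begin{equation}\label{eq:intro}
1-2\alpha-2\beta\ \leq\ \frac{\varepsilon_r(n,k)}{1-\left(\frac{n}{n+D}\right)^k}\ \leq\ 1+26\sqrt{\alpha}.
\end{equation}
For $d_A=d_B=d$, both sides tend to one when $1\ll r\ll d^2$. Without any restriction on $\alpha$, the ratio is at most $120$. For $d_A=d_B\geq4$ and every $r\geq2$, it is at least $1/80$.

The upper bounds come from a parallel strategy that depends only on $n$, $r$, $d_A$, and $d_B$. It uses no feedback and no code adapted to the noise. Nevertheless, for every family of channels of Kraus rank at most $r$ and every bounded function of its parameters, this strategy attains worst-case Heisenberg scaling whenever any sequential strategies do (Theorem~\ref{thm:universal}).

Our approach has three parts. First, we use amortization and a chain rule to control all sequential tests by one operator on a single channel input. Second, we construct a measurement whose error is governed by the Poisson kernel of the matrix unit ball, which makes that operator explicit. Third, we prove an uncertainty inequality for polynomials on the set of isometries, which gives the converse. We end with a qubit example in which no nonconstant differentiable function of the parameters admits worst-case Heisenberg scaling, although our estimate has an error component of order $1/n$.

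\section{Channel Estimation and Sequential Tests}\label{sec:setting}

All systems are finite dimensional. We write $\|\cdot\|$ for the operator norm and $F(\rho,\sigma)\coloneqq\|\sqrt{\rho}\sqrt{\sigma}\|_1^2$ for the fidelity, and we usually omit identity factors. A dilation of a channel $\cN_{A\to B}$ is an isometry $V:A\to BE$ with $\cN(\rho)=\Tr_E[V\rho V^\dag]$. With $\ket{\Gamma}_{RA}\coloneqq\sum_i\ket{i}\ket{i}$, we set $\ket{V}\coloneqq V\ket{\Gamma}$, so that the Choi operator is $\Gamma^{\cN}=\Tr_E[\ket{V}\!\bra{V}]$. Its rank is the Kraus rank. We denote by $\mathcal{C}_r$ the set of channels from $A$ to $B$ of Kraus rank at most $r$. Throughout, $r$ is an integer with $d_A/d_B\leq r\leq d_Ad_B$, which is the range of possible Kraus ranks.

A sequential strategy prepares a state on $R_1A_1$ and interleaves the uses of the unknown channel with arbitrary channels $R_iB_i\to R_{i+1}A_{i+1}$. The memory systems $R_i$ can have any size. Parallel strategies are a special case. If $\mathcal{S}[\cN]$ denotes the final state of a strategy $\mathcal{S}$, then we define the $k$-use fidelity of two channels as
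\begin{equation}
F_k(\cN,\cM)\coloneqq\inf_{\mathcal{S}}F(\mathcal{S}[\cN],\mathcal{S}[\cM]),
\end{equation}
where the infimum is over sequential strategies with $k$ uses. Replacing $\cN$ with $\cM$ in any such experiment changes the distribution of its outcomes by at most $\sqrt{1-F_k}$ in total variation.

An estimation strategy is a sequential strategy with $n$ uses, followed by a measurement whose outcome is a channel $\hN$ from $A$ to $B$, of any Kraus rank. Our figure of merit is
\begin{equation}
\varepsilon_r(n,k)\coloneqq\inf\ \sup_{\cN\in\mathcal{C}_r}\ \E\big[1-F_k(\cN,\hN)\big],
\end{equation}
with the infimum over all estimation strategies. We compare it with
\begin{equation}
b_D(n,k)\coloneqq1-\left(\frac{n}{n+D}\right)^k,\qquad\text{for which}\qquad\frac{kD}{n+kD}\leq b_D(n,k)\leq\frac{kD}{n}.
\label{eq:bD}
\end{equation}
The function $h_k(z)\coloneqq1-\max\{1-z,0\}^k$ is concave and nondecreasing on $[0,\infty)$, and it vanishes at zero. Since $b_D(n,k)=h_k(D/(n+D))$, we have
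\begin{equation}\label{eq:concave}
h_k(cz)\leq c\,h_k(z)\quad\text{and}\quad b_{cD}(n,k)\leq c\,b_D(n,k)\qquad\text{for }c\geq1.
\end{equation}

When $d_A=r=1$, the task is to estimate a pure state in dimension $D$, and the optimal fidelity is $\prod_{j=1}^k\frac{n+j}{n+D-1+j}$ \cite{Hay98,BM99,Chi10}. One can read \eqref{eq:intro} as saying that, for small $\alpha$ and $\beta$, a channel behaves like a pure state in dimension $rd_Ad_B$, although both the estimator and the test may be adaptive.

The closest earlier work is on channel tomography. Diamond-norm error $\eta$ is achievable with $O(D/\eta^2)$ uses \cite{CGOYZ26,MB25}, and this is optimal when $\alpha$ is bounded away from one \cite{CGOYZ26}; see \cite{CO26} for $\alpha$ near one. Because errors can add coherently, a diamond-norm guarantee protects against $k$-use tests only when $\eta=O(1/k)$. This gives $O(k^2D)$ uses for a constant infidelity. Unitary channels need only $O(d^2/\eta)$ uses \cite{HKOT23}, even in parallel \cite{HLY26}, and the same scaling extends to $\alpha=1$ \cite{CGOYZ26}. A cost linear in $k$ was therefore known in that case, in which every direction admits Heisenberg scaling. Yoshida, Miyazaki, and Murao \cite{YMM25} found the leading term of the optimal single-use Choi fidelity for estimating an isometry. Sekatski \emph{et al.} \cite{SGKS25} studied the related problem of cloning channels, including by measure-and-prepare processes.

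In metrology, Heisenberg scaling under noise is usually obtained by error correction \cite{ZJ21,GZJD20}. Recent work extends that method to Markovian models with uncertain or unknown noise \cite{LWC26,RIG26}.

\section{Amortized Infidelity}\label{sec:amortized}

Amortization measures how much one channel use can add to the distinguishability already present at its input \cite{WBHK20,KW20,KW21}. We apply it to $1-\sqrt{F}$ and define
\begin{equation}\label{eq:delta}
\delta(\cN,\cM)\coloneqq\sup_{\rho_{RA},\sigma_{RA}}\left[\sqrt{F}(\rho,\sigma)-\sqrt{F}(\cN(\rho),\cM(\sigma))\right].
\end{equation}
The facts in this section are elementary. They are close to the bounds on the Bures distance of channels in \cite{YF17,HMNW25}, which use the same overlap of dilations. We need Uhlmann's theorem \cite{Uhl76} in the following form: for unit vectors $\ket{a}_{XE}$ and $\ket{b}_{XE'}$ with marginals $a_X$ and $b_X$,
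\begin{equation}\label{eq:uhlmann}
\sqrt{F}(a_X,b_X)=\big\|\Tr_X[\ket{a}\!\bra{b}]\big\|_1=\max_{C:E\to E',\ \|C\|\leq1}|\bra{b}C\ket{a}|.
\end{equation}

\subsection{Chain Rule for the Fidelity}

\begin{proposition}\label{prop:chain}
Let $V:A\to BE$ and $V':A\to BE'$ be dilations of $\cN$ and $\cM$, let $C:E\to E'$ be a contraction, and let $\lambda\in[0,1]$. Set $\Delta\coloneqq\|V'^\dag CV-\lambda I\|$. Then
\begin{equation}\label{eq:chain}
\sqrt{F}(\cN(\rho_{RA}),\cM(\sigma_{RA}))\geq\lambda\sqrt{F}(\rho_{RA},\sigma_{RA})-\Delta
\end{equation}
for all states $\rho_{RA}$ and $\sigma_{RA}$. Consequently, for every $k\geq1$,
\begin{equation}\label{eq:chain-k}
\sqrt{F_k}(\cN,\cM)\geq\lambda^k-\Delta\sum_{j=0}^{k-1}\lambda^j.
\end{equation}
\end{proposition}

\begin{proof}
Choose purifications $\ket{\psi}$ of $\rho$ and $\ket{\phi}$ of $\sigma$ with $\langle\phi|\psi\rangle=\sqrt{F}(\rho,\sigma)$. The vectors $V\ket{\psi}$ and $V'\ket{\phi}$ purify the two outputs. By \eqref{eq:uhlmann}, the left side of \eqref{eq:chain} is at least
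\begin{equation}
|\bra{\phi}V'^\dag CV\ket{\psi}|\geq\lambda\langle\phi|\psi\rangle-\Delta.
\end{equation}
In a sequential strategy the initial fidelity is one, and the interleaving channels do not decrease the fidelity. Applying \eqref{eq:chain} at each use gives \eqref{eq:chain-k}.
\end{proof}

The case $\lambda=1$ is tight, so that $\delta$ is the value of a semi-definite program.

\begin{proposition}\label{prop:delta}
For all dilations $V$ and $V'$ of $\cN$ and $\cM$,
\begin{equation}\label{eq:delta-sdp}
\delta(\cN,\cM)=\min_{\|C\|\leq1}\|I-V'^\dag CV\|.
\end{equation}
Moreover, $1-F_k\leq2k\delta$, and $\sqrt{\delta}$ is symmetric, is continuous, and obeys the triangle inequality.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:chain} shows that $\delta$ is at most the right side of \eqref{eq:delta-sdp}. By the minimax theorem, that side equals
\begin{equation}
\max_{\|X\|_1\leq1}\ \min_{\|C\|\leq1}\operatorname{Re}\Tr[X(I-V'^\dag CV)]=\max_{\|X\|_1\leq1}\left(\operatorname{Re}\Tr[X]-\big\|\Tr_B[VXV'^\dag]\big\|_1\right).
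\end{equation}
If this value is zero, then \eqref{eq:delta-sdp} holds because $\delta\geq0$. Otherwise a maximizer has $\|X\|_1=1$, so that $X=\Tr_R[\ket{\psi}\!\bra{\phi}]$ for unit vectors on $RA$. The first term is then at most $\sqrt{F}(\psi,\phi)$, and the trace norm equals $\sqrt{F}(\cN(\psi),\cM(\phi))$ by \eqref{eq:uhlmann}. This proves \eqref{eq:delta-sdp}.

The bound on $F_k$ follows from \eqref{eq:chain-k} with $\lambda=1$. Symmetry is clear from \eqref{eq:delta}. Continuity follows from \eqref{eq:delta-sdp}, using the dilation given by the canonical purification of the Choi operator. Finally, for three dilations and contractions $C:E_1\to E_2$ and $C':E_2\to E_3$,
\begin{equation}
I-V_3^\dag C'CV_1=(I-V_2^\dag CV_1)+(I-V_3^\dag C'V_2)-(C'^\dag V_3-V_2)^\dag(CV_1-V_2).
\end{equation}
Expanding the square shows that $\|CV_1-V_2\|^2\leq2\|I-V_2^\dag CV_1\|$, and similarly for the other factor. With optimal $C$ and $C'$, we get $\delta_{13}\leq\delta_{12}+\delta_{23}+2\sqrt{\delta_{12}\delta_{23}}$.
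\end{proof}

\begin{remark}
The quantity $\delta$ is bounded by a finite-difference form of the channel RLD Fisher information. Write $\Gamma=\Gamma^{\cN}$, suppose that $\operatorname{supp}(\Gamma^{\cM})\subseteq\operatorname{supp}(\Gamma)$, and let $T=\Gamma^{-1/2}\Gamma^{\cM}\Gamma^{-1/2}$. The choices $\ket{V'}=\Gamma^{1/2}T^{1/2}\Gamma^{-1/2}\ket{V}$ and $C=I$ give
\begin{equation}
\delta(\cN,\cM)\leq\tfrac12\big\|\Tr_B[\Gamma^{1/2}(I-T^{1/2})^2\Gamma^{1/2}]\big\|\leq\tfrac12\big\|\Tr_B[(\Gamma^{\cM}-\Gamma)\Gamma^{-1}(\Gamma^{\cM}-\Gamma)]\big\|.
\end{equation}
Unlike the RLD quantity, $\delta$ remains finite when the support condition fails.
\end{remark}

\section{Universal Parallel Estimator}\label{sec:estimator}

Our goal is an estimate $\hV$ of a dilation $V$ with $\|I-\hV^\dag V\|=O(D/n)$. The Hermitian part of $I-\hV^\dag V$ equals $\frac12(\hV-V)^\dag(\hV-V)$, and so a shot-noise-limited estimate already makes it small enough. The anti-Hermitian part is of first order in $\hV-V$, and it is the source of the difficulty.

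Throughout this section, we set
\begin{equation}
d\coloneqq d_A,\quad d_E\coloneqq\max\{r,\lceil16d_A/d_B\rceil\},\quad m\coloneqq d_Bd_E,\quad q\coloneqq md,\quad\nu\coloneqq\sqrt{d/m}.
\end{equation}
Every channel in $\mathcal{C}_r$ has a dilation that is an $m\times d$ isometry. We have $q^{-1/2}\leq\nu\leq1/4$, and $q\leq16D$ because $r\geq d_A/d_B$. If $\alpha\leq1/16$, then $d_E=r$, $q=D$, and $\nu=\sqrt{\alpha}$. We write $dV$ for the Haar probability measure on $m\times d$ isometries.

\subsection{Poisson Kernel of the Matrix Ball}

For fixed $V$ and Haar-random $\hV$, the matrix $M=\hV^\dag V$ is distributed as the $d\times d$ corner of a Haar-random $m\times m$ unitary. We denote this distribution by $\mu$. For $m\geq2d$, it has Lebesgue density proportional to $\det(I-M^\dag M)^{m-2d}$ on the ball $\|M\|<1$ \cite{Col05}. The following change of variables produces Hua's Poisson kernel \cite{Hua63}.

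\begin{lemma}\label{lem:poisson}
Let $\lambda\in[0,1)$, let $M_0\sim\mu$, and let $\pi_\lambda$ be the distribution of
\begin{equation}\label{eq:mobius}
M=(M_0+\lambda I)(I+\lambda M_0)^{-1}=\lambda I+(1-\lambda^2)M_0(I+\lambda M_0)^{-1}.
\end{equation}
Then $\pi_\lambda$ has density $(1-\lambda^2)^q\,|\det(I-\lambda M)|^{-2m}$ with respect to $\mu$.
\end{lemma}

\begin{proof}
The inverse map is $M_0=(M-\lambda I)(I-\lambda M)^{-1}$, and
\begin{equation}
I-M_0^\dag M_0=(1-\lambda^2)(I-\lambda M^\dag)^{-1}(I-M^\dag M)(I-\lambda M)^{-1}.
\end{equation}
This identity, and the same one with $\lambda$ replaced by $-\lambda$, show that \eqref{eq:mobius} is a bijection of the ball. The inverse map is holomorphic, with derivative $X\mapsto(1-\lambda^2)(I-\lambda M)^{-1}X(I-\lambda M)^{-1}$. Its real Jacobian is therefore $(1-\lambda^2)^{2d^2}|\det(I-\lambda M)|^{-4d}$. The ratio of the densities of $\mu$ at $M_0$ and at $M$ is $(1-\lambda^2)^{d(m-2d)}|\det(I-\lambda M)|^{-2(m-2d)}$. Multiplying the two factors gives the claim.
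\end{proof}

We now expand the kernel in homogeneous polynomials. Let $\Pi_\ell$ project onto the symmetric subspace of $(A\otimes\mathbb{C}^m)^{\otimes\ell}$, whose dimension is $c_\ell\coloneqq\binom{\ell+q-1}{\ell}$. The generating function for the traces of symmetric powers gives
\begin{equation}
\det(I-\lambda M)^{-m}=\sum_{\ell\geq0}\lambda^\ell f_\ell(M),\qquad f_\ell(M)\coloneqq\Tr[\Pi_\ell(M\otimes I_m)^{\otimes\ell}],
\end{equation}
with uniform convergence for $\|M\|\leq1$. The measure $\mu$ is invariant under $M\mapsto e^{it}M$. Averaging over $t$ thus removes the cross terms, and every nonnegative measurable $w$ with $w(e^{it}M)=w(M)$ satisfies
\begin{equation}\label{eq:mixture}
\int w\,d\pi_\lambda=(1-\lambda^2)^q\sum_{\ell\geq0}\lambda^{2\ell}\int w\,|f_\ell|^2\,d\mu.
\end{equation}
Taking $w=1$ and comparing with $(1-\lambda^2)^{-q}=\sum_\ell c_\ell\lambda^{2\ell}$, we find that
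\begin{equation}\label{eq:norm}
\int|f_\ell|^2\,d\mu=c_\ell.
\end{equation}
Hence, up to a global phase, $\pi_\lambda$ is a mixture of the probability measures $|f_\ell|^2d\mu/c_\ell$. The weights form the negative binomial distribution
\begin{equation}\label{eq:negbin}
p_\ell\coloneqq c_\ell\,\lambda^{2\ell}(1-\lambda^2)^q.
\end{equation}

\subsection{Probe State and Measurement}

The $\ell$th component of this mixture can be produced with $\ell$ parallel channel uses. Define
\begin{equation}
\omega_\ell\coloneqq\frac{1}{c_\ell}\Tr_{(\mathbb{C}^m)^{\otimes\ell}}[\Pi_\ell],\qquad\ket{\omega_\ell}_{R^\ell A^\ell}\coloneqq\sqrt{\omega_\ell}\,\ket{\Gamma}^{\otimes\ell},\qquad\ket{\psi_V}\coloneqq V^{\otimes\ell}\ket{\omega_\ell}.
\end{equation}
The state $\omega_\ell$ on $A^\ell$ is a de Finetti state of the kind used in \cite{CKR09}. It commutes with permutations, and so $\ket{\psi_V}$ lies in the symmetric subspace of $(RBE)^{\otimes\ell}$. The measurement below has the covariant form familiar from the estimation of unitaries and isometries \cite{CDS05,YMM25}.

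\begin{proposition}\label{prop:frame}
The operator $c_\ell\int\ket{\psi_{\hV}}\!\bra{\psi_{\hV}}\,d\hV$ is a projection. If the corresponding measurement, completed arbitrarily on the complement of this projection, is applied to $\ket{\psi_V}$, then its outcome $\hV$ satisfies $\hV^\dag V\sim|f_\ell|^2d\mu/c_\ell$.
\end{proposition}

\begin{proof}
By construction,
\begin{equation}
\langle\psi_{\hV}|\psi_V\rangle=\Tr[\omega_\ell(\hV^\dag V)^{\otimes\ell}]=f_\ell(\hV^\dag V)/c_\ell.
\end{equation}
Let $S\coloneqq\int\ket{\psi_V}\!\bra{\psi_V}\,dV$, which is a state. By \eqref{eq:norm}, $\Tr[S^2]=1/c_\ell$. The vector $\ket{\psi_V}$ is a homogeneous polynomial of degree $\ell$ in the $q$ entries of $V$, and so $S$ has rank at most $c_\ell$. A state of rank at most $c_\ell$ and purity $1/c_\ell$ is a projection divided by $c_\ell$. The outcome density is $c_\ell|\langle\psi_{\hV}|\psi_V\rangle|^2=|f_\ell(\hV^\dag V)|^2/c_\ell$, which integrates to one.
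\end{proof}

This measurement acts on the environment, which is not available. We supply a substitute by means of the random purification channel $\mathcal{P}$ \cite{TWZ25,GML25}, an idea used for state tomography in \cite{PSTW25} and, in a dual form, for channel tomography in \cite{CGOYZ26}. By Lemma~\ref{lem:purify} in Appendix~\ref{app:lemmas}, the channel $\mathcal{P}$ does not depend on $\cN$ and satisfies
\begin{equation}\label{eq:purify}
\mathcal{P}\big(\cN^{\otimes\ell}(\ket{\omega_\ell}\!\bra{\omega_\ell})\big)=\int\ket{\psi_{UV}}\!\bra{\psi_{UV}}\,dU,
\end{equation}
where $V$ is any dilation of $\cN$ with environment $E$, and $U$ is a Haar-random unitary on $E$.

Given $n$ channel uses, the \emph{universal estimator} proceeds as follows.
\begin{enumerate}
\item Choose $\lambda\geq0$ with $\lambda^2=\max\{n-\sqrt{q},0\}/(n+q)$. Draw $\ell$ from \eqref{eq:negbin}, conditioned on $\ell\leq n$.
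\item Prepare $\ket{\omega_\ell}$ and send the systems $A^\ell$ through $\ell$ parallel uses of the channel.
\item Apply $\mathcal{P}$, followed by the measurement of Proposition~\ref{prop:frame}.
\item On obtaining $\hV$, output $\hN(\cdot)=\Tr_E[\hV(\cdot)\hV^\dag]$.
\end{enumerate}

\subsection{Error of the Estimator}

\begin{theorem}\label{thm:achieve}
Let $K\coloneqq1+26\sqrt{\alpha}$ if $\alpha\leq1/16$, and let $K\coloneqq120$ otherwise. For every $\cN\in\mathcal{C}_r$ and $n\geq1$, the universal estimator satisfies
\begin{equation}
\E\left[\sup_{k\geq1}\frac{1-F_k(\cN,\hN)}{b_D(n,k)}\right]\leq K,\qquad\quad\sqrt{\E\big[\delta(\cN,\hN)^2\big]}\leq\frac{KD}{n+D}.
\end{equation}
\end{theorem}

\begin{proof}
We first show that $\sum_{\ell\leq n}p_\ell\geq1/2$. This is clear if $\lambda=0$. Otherwise, $1-\lambda^2=(q+\sqrt{q})/(n+q)$. The distribution \eqref{eq:negbin} has mean $q/(1-\lambda^2)-q$ and standard deviation at most $\sqrt{q}/(1-\lambda^2)$. These two numbers add up to $n$, and so Cantelli's inequality gives the claim.

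By \eqref{eq:purify}, we can regard $\hV$ as arising from first drawing $U$ and then measuring $\ket{\psi_{UV}}$. Set
\begin{equation}
M\coloneqq\hV^\dag UV,\qquad\xi(M)\coloneqq\min_{t\in\mathbb{R}}\frac{\|e^{it}M-\lambda I\|}{1-\lambda}.
\end{equation}
Given $\ell$, the matrix $M$ has distribution $|f_\ell|^2d\mu/c_\ell$. The function $\xi$ is invariant under phases, and conditioning on $\ell\leq n$ at most doubles the expectation of a nonnegative function. Therefore \eqref{eq:mixture} gives $\E[\xi^2]\leq2\int\xi^2\,d\pi_\lambda$. Under the representation \eqref{eq:mobius} of $\pi_\lambda$, we have
\begin{equation}
\xi\leq(1+\lambda)\|M_0(I+\lambda M_0)^{-1}\|\leq\frac{2\|M_0\|}{1-\|M_0\|}.
\end{equation}
The right side does not depend on $n$. By Lemma~\ref{lem:corner}, its second moment is at most $(14\nu)^2$, and we conclude that
\begin{equation}\label{eq:xi}
\sqrt{\E[\xi^2]}\leq20\nu.
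\end{equation}

Now apply Proposition~\ref{prop:chain} with $C=e^{it}U$ for the minimizing $t$, so that $\Delta=(1-\lambda)\xi$. For all $k$ simultaneously,
\begin{equation}
1-\sqrt{F_k}\leq(1+\xi)(1-\lambda^k).
\end{equation}
Our choice of $\lambda$ and the bound $q^{-1/2}\leq\nu$ give $1-\lambda^2\leq(1+\nu)q/(n+q)$. Using \eqref{eq:concave} twice, we obtain
\begin{align}
1-F_k=h_2\big(1-\sqrt{F_k}\big)&\leq(1+\xi)\,h_2(1-\lambda^k)\\
&=(1+\xi)\,h_k(1-\lambda^2)\\
&\leq(1+\xi)(1+\nu)\,b_q(n,k).
\end{align}
Similarly, \eqref{eq:delta-sdp} gives
\begin{equation}
\delta(\cN,\hN)\leq(1+\xi)(1-\lambda)\leq(1+\xi)(1+\nu)\frac{q}{n+q}.
\end{equation}
By \eqref{eq:xi} and $\nu\leq1/4$, the root mean square of $(1+\xi)(1+\nu)$ is at most $(1+20\nu)(1+\nu)\leq1+26\nu$. If $\alpha\leq1/16$, then $q=D$ and $\nu=\sqrt{\alpha}$, which gives the claim. In general, $1+26\nu\leq15/2$, and replacing $q$ with $D$ costs at most a factor of $16$ by \eqref{eq:concave}.
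\end{proof}

\section{Converse Bound for Sequential Strategies}\label{sec:converse}

In this section the environment has dimension exactly $r$. We set $d\coloneqq d_A$ and $m\coloneqq rd_B$, we assume that $m>d$, and we define
\begin{equation}
H\coloneqq d(m-d)=(1-\alpha)D.
\end{equation}
We equip the space of $m\times d$ matrices with the inner product $\langle X,Y\rangle\coloneqq\Tr[X^\dag Y]$. By a polynomial we mean a polynomial in the entries of $V$, without their complex conjugates.

The next proposition limits how strongly a polynomial of given degree can concentrate near a subspace of small dimension. Its proof is a form of the van Trees argument, combined with a trace identity for Fisher information in the spirit of Gill and Massar \cite{GM00}.

\begin{proposition}\label{prop:uncertainty}
Let $P$ be an operator on the space of $m\times d$ matrices with $0\leq P\leq I$, and let $z(V)\coloneqq\langle V,PV\rangle/d$. Every homogeneous polynomial $f$ of degree $\ell$ satisfies
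\begin{equation}
\int|f(V)|^2z(V)\,dV\leq\frac{\ell+2\Tr[P]}{\ell+H}\int|f(V)|^2\,dV.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\int|f|^2dV=1$, and we set $\bar z\coloneqq\int|f|^2z\,dV\in[0,1]$. Let $g$ be a Haar-random $m\times m$ unitary with columns $g_1,\ldots,g_m$, and let $V=\sum_{a=1}^dg_ae_a^\dag$, where $e_1,\dots,e_d$ is the standard basis of $\mathbb{C}^d$. Below, $a$ ranges over $1,\ldots,d$ and $j$ ranges over $d+1,\ldots,m$.

For anti-Hermitian $X$, let $L_X$ be the derivative of a function of $g$ along $t\mapsto ge^{tX}$ at $t=0$. Extend $X\mapsto L_X$ complex-linearly to all matrices. These operators are derivations. They satisfy $[L_X,L_Y]=L_{[X,Y]}$, and the adjoint of $L_X$ with respect to Haar measure is $L_{X^\dag}$. Also, $L_Xg=gX$ and $L_Xg^\dag=-Xg^\dag$. Write $L_{xy}$ for $L_{\ket{x}\!\bra{y}}$. Then
\begin{equation}\label{eq:fields}
L_{xy}\,g_y=g_x,\qquad L_{xy}\,g_x^\dag=-g_y^\dag,
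\end{equation}
and $L_{xy}$ annihilates all other columns of $g$ and all other rows of $g^\dag$.

Since $f$ is a polynomial in $g_1,\ldots,g_d$, we have $L_{aj}f=L_{jj}f=0$, and homogeneity gives $\sum_aL_{aa}f=\ell f$. It follows that
\begin{equation}\label{eq:fisher}
\sum_{j,a}\int|L_{ja}f|^2=\sum_{j,a}\int\bar f\,[L_{aj},L_{ja}]f=\sum_{j,a}\int\bar f\,(L_{aa}-L_{jj})f=(m-d)\ell.
\end{equation}

Next, let $Q\coloneqq I-P$, $B_{ja}\coloneqq g_je_a^\dag$, and $w_{ja}\coloneqq\langle V,QB_{ja}\rangle$. The $H$ matrices $B_{ja}$, together with $V/\sqrt{d}$, are orthonormal. Bessel's inequality and $Q^2\leq Q$ give
\begin{equation}\label{eq:bessel}
\sum_{j,a}|w_{ja}|^2\leq\langle V,QV\rangle-\frac{\langle V,QV\rangle^2}{d}=d\,z(1-z).
\end{equation}
By \eqref{eq:fields}, $L_{aj}w_{ja}=\langle V,Q(g_ae_a^\dag)\rangle-\langle B_{ja},QB_{ja}\rangle$. Summing over $j$ and $a$, we find that
\begin{equation}\label{eq:div}
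-\sum_{j,a}L_{aj}w_{ja}=\sum_{j,a}\langle B_{ja},QB_{ja}\rangle-H(1-z)\geq Hz-\Tr[P].
\end{equation}
Combining these facts, we obtain
\begin{align}
H\bar z-\Tr[P]&\leq-\sum_{j,a}\int\bar f\,L_{aj}(fw_{ja})\\
&=-\sum_{j,a}\int\overline{L_{ja}f}\;fw_{ja}\\
&\leq\sqrt{H\ell\,\bar z(1-\bar z)}.
\end{align}
The first inequality uses \eqref{eq:div} and $L_{aj}f=0$. The last uses the Cauchy--Schwarz inequality, \eqref{eq:fisher}, \eqref{eq:bessel}, and the concavity of $z(1-z)$.

If $H\bar z>\Tr[P]$, then squaring, dropping the term $\Tr[P]^2$, and dividing by $H\bar z$ gives
\begin{equation}
H\bar z-2\Tr[P]\leq\ell(1-\bar z).
\end{equation}
If $H\bar z\leq\Tr[P]$, this inequality holds trivially. Solving it for $\bar z$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:converse}
If $rd_B>d_A$, then for all $n,k\geq1$,
\begin{equation}\label{eq:converse}
1-\varepsilon_r(n,k)\leq\prod_{j=0}^{k-1}\frac{n+j+2r^2}{n+j+H}.
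\end{equation}
\end{theorem}

\begin{proof}
Draw $V$ from the Haar measure, and let $\cN_V\in\mathcal{C}_r$ be the channel with dilation $V$. Every estimation strategy is described by a measure $T$ with positive semi-definite values, such that the outcome distribution is $\Tr[T(d\hN)(\Gamma^{\cN_V})^{\otimes n}]$ \cite{CDP09}. Let $T_{\hN}\geq0$ be the density of $T$ with respect to the scalar measure $\Tr[T]$. The density of the outcome is then
\begin{equation}
p_{\hN}(V)=\bra{V}^{\otimes n}\big(T_{\hN}\otimes I_{E^n}\big)\ket{V}^{\otimes n}.
\end{equation}
For each $\hN$, this is a finite sum of squared moduli of homogeneous polynomials of degree $n$.

Fix $\hN$. One possible test prepares $k$ copies of the normalized Choi state. Since $\Gamma^{\cN_V}$ has rank at most $r$, Lemma~\ref{lem:linear} provides an operator $Y$, depending only on $\hN$, with $0\leq Y\leq I$, $\Tr[Y]\leq r$, and
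\begin{equation}
F_k(\cN_V,\hN)\leq F(\Gamma^{\cN_V}/d,\Gamma^{\hN}/d)^k\leq z(V)^k,\qquad z(V)\coloneqq\frac1d\bra{V}(Y\otimes I_E)\ket{V}.
\end{equation}
The function $z$ has the form in Proposition~\ref{prop:uncertainty}, with $\Tr[P]\leq r^2$. It is also a sum of squared moduli of linear forms. Hence $p_{\hN}z^j$ is a sum of squared moduli of homogeneous polynomials of degree $n+j$, and so
\begin{equation}
\int p_{\hN}\,z^{j+1}\,dV\leq\frac{n+j+2r^2}{n+j+H}\int p_{\hN}\,z^j\,dV.
\end{equation}
Apply this for $j=0,\ldots,k-1$ and integrate over $\hN$. We find that the Haar average of $\E[F_k(\cN_V,\hN)]$ is at most the right side of \eqref{eq:converse}. The minimum over $\mathcal{C}_r$ is no larger than this average.
\end{proof}

\section{Minimax Infidelity and Heisenberg Scaling}\label{sec:main}

We can now combine the estimator and the converse into our main result.

\begin{theorem}\label{thm:main}
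Let $D$, $\alpha$, and $\beta$ be as in \eqref{eq:D}. Let $K=1+26\sqrt{\alpha}$ if $\alpha\leq1/16$, and let $K=120$ otherwise. For all $n,k\geq1$,
\begin{equation}\label{eq:main}
\left(1-\alpha-2\beta-\frac1D\right)b_D(n,k)\leq\varepsilon_r(n,k)\leq K\,b_D(n,k).
\end{equation}
In particular, since $1/D\leq\alpha$,
\begin{equation}
\varepsilon_r(n,k)=(1+o(1))\left[1-\left(\frac{n}{n+rd_Ad_B}\right)^k\right]
\end{equation}
as $\alpha,\beta\to0$, uniformly in $n$ and $k$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:achieve}. For the lower bound, we may assume that $\gamma\coloneqq\alpha+2\beta<1$. Set
\begin{equation}
u\coloneqq\frac{D}{n+D},\qquad u_j\coloneqq\frac{(1-\gamma)D}{n+j+D}=\frac{(1-\gamma)u}{1+ju/D},
\end{equation}
so that $0\leq u-u_j\leq u(\gamma+ju/D)$. Because $H-2r^2=(1-\gamma)D$ and $H\leq D$, Theorem~\ref{thm:converse} gives $1-\varepsilon_r(n,k)\leq\prod_{j<k}(1-u_j)$. Replacing the factors with $1-u$ one at a time, we obtain
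\begin{align}
b_D(n,k)-\varepsilon_r(n,k)&\leq\sum_{j<k}(1-u)^j(u-u_j)\prod_{j<i<k}(1-u_i)\\
&\leq\sum_{j<k}u(1-u)^j\left(\gamma+\frac{ju}{D}\right)\\
&\leq\left(\gamma+\frac1D\right)b_D(n,k).
\end{align}
For the last step, let $J$ be geometric with $\Pr[J=j]=u(1-u)^j$. Then $\Pr[J<k]=b_D(n,k)$ and $\E[J\mid J<k]\leq\E[J]\leq1/u$.
\end{proof}

For equal input and output dimensions, the order of the cost is determined all the way up to full Kraus rank.

\begin{corollary}
Let $d_A=d_B=d\geq4$ and $2\leq r\leq d^2$. Then $\varepsilon_r(n,k)\geq b_D(n,k)/80$. For $0<\varepsilon\leq1/160$, the least $n$ with $\varepsilon_r(n,k)\leq\varepsilon$ lies between $krd^2/(160\varepsilon)$ and $\lceil120krd^2/\varepsilon\rceil$.
\end{corollary}

\begin{proof}
Let $r'\coloneqq\min\{r,\lfloor d^2/8\rfloor\}$. Its parameters satisfy $\alpha'\leq1/2$, $\beta'\leq1/8$, $D'\geq32$, and $D'\geq D/16$. By \eqref{eq:main} and \eqref{eq:concave},
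\begin{equation}
\varepsilon_r(n,k)\geq\varepsilon_{r'}(n,k)\geq\tfrac{7}{32}\,b_{D'}(n,k)\geq\tfrac{1}{80}\,b_D(n,k).
\end{equation}
The bounds on $n$ follow from this, \eqref{eq:main}, and \eqref{eq:bD}.
\end{proof}

\subsection{One Strategy for All Channel Families}

Let $\{\cN_{\bth}\}_{\bth\in\Theta}\subseteq\mathcal{C}_r$ be an arbitrary nonempty family. We do not assume that it is smooth or has constant rank. We turn $\hN$ into a parameter estimate by classical post-processing. Fix a sequence of parameters whose channels are dense in the family, and let $\hat{\bth}$ be the first one with
\begin{equation}
\delta(\hN,\cN_{\hat{\bth}})\leq\inf_{\bth'}\delta(\hN,\cN_{\bth'})+10D/n.
\end{equation}
By Proposition~\ref{prop:delta}, $\delta(\cN_{\bth},\cN_{\hat{\bth}})\leq4\delta(\cN_{\bth},\hN)+20D/n$. Theorem~\ref{thm:achieve} then gives, for every true value $\bth$,
\begin{equation}\label{eq:proper}
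\sqrt{\E\big[\delta(\cN_{\bth},\cN_{\hat{\bth}})^2\big]}\leq\frac{500D}{n}.
\end{equation}

Let $g$ be a function from $\Theta$ to a Euclidean space, representing the quantities of interest. Everything else about $\bth$ is a nuisance parameter. For a real positive semi-definite weight matrix $W$, write $\|x\|_W\coloneqq\sqrt{x^TWx}$. In the following theorem, $a=1$ corresponds to Heisenberg scaling and $a=1/2$ to the shot-noise limit. No unbiasedness is assumed.

\begin{theorem}\label{thm:universal}
Let $0<a\leq1$ and $\kappa>0$, and suppose that $\|g(\bth)-g(\bth')\|_W\leq\kappa$ for all $\bth,\bth'\in\Theta$. Suppose also that, for every $n\geq1$, some sequential strategy with $n$ uses gives an estimate $\hat g$ with
\begin{equation}
\sup_{\bth}\sqrt{\E\|\hat g-g(\bth)\|_W^2}\leq\kappa\,n^{-a}.
\end{equation}
Then, for all $\bth$ and $\bth'$,
\begin{equation}\label{eq:holder}
\|g(\bth)-g(\bth')\|_W\leq4\kappa\,\big(16\,\delta(\cN_{\bth},\cN_{\bth'})\big)^a,
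\end{equation}
and the estimate $\hat{\bth}$ above, which does not depend on $g$, $W$, or $a$, satisfies
\begin{equation}\label{eq:universal}
\sup_{\bth}\sqrt{\E\|g(\hat{\bth})-g(\bth)\|_W^2}\leq4\kappa\left(\frac{8000D}{n}\right)^a.
\end{equation}
\end{theorem}

\begin{proof}
We use Le Cam's two-point argument. Write $\delta=\delta(\cN_{\bth},\cN_{\bth'})$ and $G=\|g(\bth)-g(\bth')\|_W$. Suppose that $n\delta\leq1/8$. By Proposition~\ref{prop:delta}, $1-F_n\leq1/4$, and so the two distributions of $\hat g$ are within $1/2$ in total variation. Every value of $\hat g$ is at distance at least $G/2$ from one of $g(\bth)$ and $g(\bth')$. For one of the two parameters, an error this large thus has probability at least $1/4$. Therefore $G/4\leq\kappa n^{-a}$.

If $0<\delta\leq1/8$, we choose $n=\lfloor1/(8\delta)\rfloor\geq1/(16\delta)$ and obtain \eqref{eq:holder}. If $\delta=0$, we let $n\to\infty$. If $\delta>1/8$, then \eqref{eq:holder} follows from $G\leq\kappa$. Finally, \eqref{eq:universal} follows from \eqref{eq:holder}, \eqref{eq:proper}, and Jensen's inequality.
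\end{proof}

\subsection{Channels with Structured Kraus Operators}

The cost can be made independent of $d_A$ and $d_B$ when the Kraus operators are known to lie in a small space. An example is a many-qubit channel whose Kraus operators are combinations of Pauli operators of bounded weight.

\begin{proposition}
Let $\mathcal{K}$ be a known $s$-dimensional space of operators from $A$ to $B$, and let $r\leq s$. There is a parallel strategy with $n$ uses such that every $\cN\in\mathcal{C}_r$ with Kraus operators in $\mathcal{K}$ satisfies, for all $k\geq1$,
\begin{equation}
\E\big[1-F_k(\cN,\hN)\big]\leq\frac{2000\,k\,rs^7}{n}.
\end{equation}
\end{proposition}

\begin{proof}
Let $S_1,\ldots,S_L$ be a basis of $\mathcal{L}\coloneqq\operatorname{span}\{X^\dag Y:X,Y\in\mathcal{K}\}$, so that $L\leq s^2$. Choose unit vectors $u_1,\ldots,u_L\in A$ that maximize $|\det(\bra{u_i}S_j\ket{u_i})_{i,j}|$. The maximum is positive because vector states separate operators. By Cramer's rule, the restriction to $\mathcal{L}$ of any vector state is a combination of these $L$ states, with coefficients of modulus at most one. Since the operator norm is at most twice the numerical radius,
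\begin{equation}\label{eq:auerbach}
\|S\|\leq2L\max_i|\bra{u_i}S\ket{u_i}|=2L\,\|J^\dag(I\otimes S)J\|\qquad\text{for all }S\in\mathcal{L},
\end{equation}
where $J:\mathbb{C}^L\to\mathbb{C}^L\otimes A$ is the isometry $J\ket{i}=\ket{i}\ket{u_i}$.

For a channel $\cN$ in the stated class, let $\cN'\coloneqq(\mathrm{id}\otimes\cN)(J\cdot J^\dag)$. It has input dimension $L$ and Kraus rank at most $r$, and its outputs lie in a known space of dimension at most $Ls$. For two channels in the class, every operator $I-V'^\dag CV$ belongs to $\mathcal{L}$. Thus \eqref{eq:delta-sdp} and \eqref{eq:auerbach} give $\delta(\cN,\cM)\leq2L\,\delta(\cN',\cM')$. Applying \eqref{eq:proper} to the family of channels $\cN'$, parameterized by $\cN$, we obtain an estimate with $\E[\delta(\cN,\hN)]\leq1000\,rsL^3/n$. The claim follows from $1-F_k\leq2k\delta$.
\end{proof}

\section{Evaluating Bounds for a Bit-Flip Channel with Unknown Phases}

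Consider the qubit channel $\cN_{\bth}$ with Kraus operators
\begin{equation}
K_0=\sqrt{1-p}\;e^{-i\varphi\sigma_Z},\qquad K_1=\sqrt{p}\;\sigma_Xe^{-i\chi\sigma_Z},
\end{equation}
where all three parameters $\bth=(p,\varphi,\chi)\in[1/4,3/4]\times[0,1]^2$ are unknown.

Errors of order $n^{-1/2}$ in each parameter are not enough to pass long tests. Indeed, a test can start from $(\ket{00}+\ket{11})/\sqrt2$, measure $\sigma_Z\otimes\sigma_Z$ after each channel use, and undo any flip that it detects. If $\varphi$ and $\chi$ are both shifted by $\eta$, then the final fidelity is $\cos^2(k\eta)$. An estimate with $\eta=n^{-1/2}$ is therefore exposed after $O(\sqrt n)$ uses.

Let us compute $\delta$ for two parameter values. Write $\bth'-\bth=(\Delta p,\Delta\varphi,\Delta\chi)$, $a_0\coloneqq\sqrt{(1-p)(1-p')}$, and $a_1\coloneqq\sqrt{pp'}$. The diagonal entries of $I-V'^\dag CV$ are
\begin{equation}
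1-C_{00}\,a_0e^{\pm i\Delta\varphi}-C_{11}\,a_1e^{\pm i\Delta\chi}.
\end{equation}
Averaging one entry with the complex conjugate of the other replaces $C_{00}$ and $C_{11}$ with their real parts. For diagonal $C$, the off-diagonal entries vanish. Hence
\begin{equation}
\delta(\cN_{\bth},\cN_{\bth'})=\min_{x_0,x_1\in[-1,1]}\left|1-x_0a_0e^{i\Delta\varphi}-x_1a_1e^{i\Delta\chi}\right|.
\end{equation}
Let $\zeta\coloneqq1-a_0e^{i\Delta\varphi}-a_1e^{i\Delta\chi}$, which has nonnegative real part. Both $\cos\Delta\varphi$ and $\cos\Delta\chi$ exceed $1/2$. Taking real parts at the minimizer thus gives $(1-x_0)a_0+(1-x_1)a_1\leq2\delta$, and so $\delta\leq|\zeta|\leq3\delta$. Expanding the real and imaginary parts of $\zeta$, we find that
\begin{equation}\label{eq:example}
\delta(\cN_{\bth},\cN_{\bth'})\asymp(\Delta p)^2+(\Delta\varphi)^2+(\Delta\chi)^2+\big|(1-p)\Delta\varphi+p\,\Delta\chi\big|,
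\end{equation}
where $\asymp$ denotes equality up to universal constant factors.

By \eqref{eq:proper} and \eqref{eq:example}, the universal estimator satisfies, uniformly in $\bth$,
\begin{equation}\label{eq:example-rates}
\E\|\hat{\bth}-\bth\|_2^2=O(1/n),\qquad\E\Big[\big((1-p)(\hat\varphi-\varphi)+p(\hat\chi-\chi)\big)^2\Big]=O(1/n^2).
\end{equation}
The coefficients in the second expression involve the true value of $p$, which the estimator is never told.

On the other hand, no nonconstant differentiable real function $g(\bth)$ can be estimated with Heisenberg scaling uniformly over this family. If it could, then \eqref{eq:holder} and \eqref{eq:example} would force $\partial_pg=0$ and $p\,\partial_\varphi g=(1-p)\,\partial_\chi g$ at all interior points. The first equation makes $g$ independent of $p$. The second, taken at two values of $p$, then makes $g$ constant. In this example, the Heisenberg-limited information appears only as the correlation between errors in \eqref{eq:example-rates}. That correlation is what allows the estimate to pass tests whose length is a small constant fraction of $n$.

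\section{Summary and Conclusion}

We constructed a parallel strategy that estimates any finite-dimensional channel of Kraus rank at most $r$ to expected infidelity $\varepsilon$ against all $k$-use sequential tests, with $O(krd_Ad_B/\varepsilon)$ channel uses. Our converse applies to all sequential estimation strategies. It shows that the estimator has the optimal leading constant when $d_A/d_B\ll r\ll d_Ad_B$, and the optimal order when $d_A=d_B\geq4$ and $r\geq2$. The same strategy attains worst-case Heisenberg scaling for every bounded function of such channels for which that scaling is attainable.

We have not determined the leading constant when $r$ is comparable to $d_A/d_B$ or to $d_Ad_B$, and we do not expect the exponent of $s$ in the bound for structured channels to be optimal. Our results count channel uses only. It would be valuable to find efficient circuits for the probe state and the measurement.

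\appendix

\section{Technical Lemmas}\label{app:lemmas}

The first lemma is the random purification channel of \cite{TWZ25,GML25}. We include a proof of the form that we need. Equation \eqref{eq:purify} is the case $X=RB$ and $\ket{\psi}=\ket{\psi_V}$.

\begin{lemma}\label{lem:purify}
For all systems $X$ and $E$ and every $\ell$, there is a channel $\mathcal{P}$ from $X^\ell$ to $(XE)^\ell$ such that every unit vector $\ket{\psi}$ in the symmetric subspace of $(XE)^{\otimes\ell}$ satisfies
\begin{equation}\label{eq:twirl}
\mathcal{P}(\Tr_{E^\ell}[\ket{\psi}\!\bra{\psi}])=\int U_E^{\otimes\ell}\ket{\psi}\!\bra{\psi}(U_E^\dag)^{\otimes\ell}\,dU.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the symmetric subspace, let $Z\coloneqq\Tr_{E^\ell}[\Pi]$, and let $\Pi_Z$ project onto the support of $Z$. For a fixed state $\tau$, and with inverses taken on the support, the map
\begin{equation}
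\mathcal{P}(\rho)\coloneqq\Pi\,(Z^{-1/2}\rho Z^{-1/2}\otimes I)\,\Pi+\Tr[(I-\Pi_Z)\rho]\,\tau
\end{equation}
is a channel. Let $\Psi$ be the right side of \eqref{eq:twirl}. It commutes with every $U_E^{\otimes\ell}$, and so Schur--Weyl duality gives $\Psi=\sum_\pi Y_\pi\otimes P^E_\pi$, where the $P_\pi$ are permutation operators. We also have $\Psi=\Pi\Psi\Pi$ and $P^E_\pi\Pi=P^X_{\pi^{-1}}\Pi$. Hence $\Psi=\Pi(Y\otimes I)\Pi$ for some operator $Y$ on $X^\ell$.

Averaging $Y$ over conjugation by permutations does not change this expression. We may therefore assume that $Y$ commutes with permutations, and thus with $\Pi$ and $Z$. Taking a partial trace gives $\Tr_{E^\ell}[\ket{\psi}\!\bra{\psi}]=\Tr_{E^\ell}[\Psi]=YZ$. Since $(\Pi_Z\otimes I)\Pi=\Pi$, we conclude that $\mathcal{P}(YZ)=\Pi(Y\Pi_Z\otimes I)\Pi=\Psi$.
\end{proof}

\begin{lemma}\label{lem:corner}
Let $m\geq16d$, and let $x$ be the operator norm of the $d\times d$ corner of a Haar-random $m\times m$ unitary. Then
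\begin{equation}
\sqrt{\E\left[\left(\frac{2x}{1-x}\right)^2\right]}\leq14\sqrt{\frac dm}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G$ be an $m\times d$ matrix of independent standard complex Gaussians. Let $G_1$ consist of its first $d$ rows and $G_2$ of the rest. The isometry $G(G^\dag G)^{-1/2}$ is Haar distributed, and so we can take $x=\|G_1(G^\dag G)^{-1/2}\|$. Then $y\coloneqq x/\sqrt{1-x^2}$ satisfies
\begin{equation}
y^2=\max_{v\neq0}\frac{\|G_1v\|_2^2}{\|G_2v\|_2^2}=\|T\|,\qquad T\coloneqq G_1(G_2^\dag G_2)^{-1}G_1^\dag.
\end{equation}
The number $\|T\|^{2d}$ is an eigenvalue of $T^{\otimes2d}$ on the symmetric subspace, and so it is at most the trace there. That is,
\begin{equation}
y^{4d}\leq\binom{3d-1}{2d}\int\bra{u}T\ket{u}^{2d}\,du,
\end{equation}
where $u$ is a uniformly random unit vector.

For fixed $u$, the vector $G_1^\dag u$ is standard Gaussian and independent of $G_2$. By the unitary invariance of $G_2$, the variable $\bra{u}T\ket{u}$ is distributed as a ratio $X/Y$ of independent variables. Here $X=\|G_1^\dag u\|_2^2$ is gamma distributed with shape $d$. The variable $Y=1/[(G_2^\dag G_2)^{-1}]_{11}$ is the squared distance from one column of $G_2$ to the span of the others, and so it is gamma distributed with shape $m-2d+1$. Therefore
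\begin{equation}
\E[X^{2d}]=\prod_{i=0}^{2d-1}(d+i)\leq(2d)^{2d},\qquad\E[Y^{-2d}]=\prod_{i=0}^{2d-1}\frac{1}{m-2d-i}\leq(m-4d)^{-2d},
\end{equation}
where the first bound is the arithmetic--geometric mean inequality. Using $\binom{3d-1}{2d}\leq2^{3d}\leq3^{2d}$ and $m\geq16d$, we obtain
\begin{equation}
\big(\E[y^4]\big)^{1/2}\leq\big(\E[y^{4d}]\big)^{1/(2d)}\leq\frac{6d}{m-4d}\leq\frac{8d}{m}.
\end{equation}
Finally, $2x/(1-x)=2y\sqrt{1+y^2}+2y^2\leq2y+4y^2$. Its root mean square is thus at most $2\sqrt{8d/m}+32d/m\leq14\sqrt{d/m}$.
\end{proof}

\begin{lemma}\label{lem:linear}
For every state $\sigma$ and integer $r\geq1$, there is an operator $Y$ with $0\leq Y\leq I$ and $\Tr[Y]\leq r$, such that $F(\rho,\sigma)\leq\Tr[Y\rho]$ for all states $\rho$ of rank at most $r$.
\end{lemma}

\begin{proof}
If $\sigma$ has rank at most $r$, then the projection onto its support works, by the Cauchy--Schwarz inequality. Otherwise, by continuity, we can choose $t>0$ such that $Y\coloneqq\min\{\sigma/t,1\}$ has trace $r$, where the minimum is applied to the eigenvalues. Let $Z\coloneqq tI+(\sigma-tI)_+$, so that $\sigma=ZY$. Let $\Pi$ project onto the range of $\sqrt{Y}\sqrt{\rho}$, which has dimension at most $r$. Then
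\begin{equation}
F(\rho,\sigma)=\big\|\sqrt{Z}\,\Pi\sqrt{Y}\sqrt{\rho}\big\|_1^2\leq\Tr[Z\Pi]\,\Tr[Y\rho].
\end{equation}
The claim follows because $\Tr[Z\Pi]\leq rt+\Tr[(\sigma-tI)_+]=\Tr[tY+(\sigma-tI)_+]=\Tr[\sigma]=1$.
\end{proof}

\end{document}
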